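# Personalized estimation for clustered populations: exact regret exponents under communication constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $m$ users estimates its own Gaussian mean in $\mathbb R^d$. The means come from an unknown mixture of $k\ge2$ spherical Gaussians with known common variance. Users share randomness, and each has a hard limit of $Rd$ broadcast bits. We determine the minimax total regret up to powers of $\log m$ when $k$ is fixed, $(\log m)^6\le d\le m$, $R$ lies between a positive constant and $\log m$, and the centers are confined to a ball of radius between $\log m$ and $m$ in noise units. The answer is governed by the Gaussian distortion-rate function $D=2^{-2R}$. With arbitrary interaction the regret scales as $d(m/d)^{D/2}$, and this extends to a nonparametric class of low-dimensional populations. Without interaction it scales as $d(m/d)^{D/2}$ for two clusters and as $d(m/d)^{D/(1+D)}$ for three or more.**

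## I. Introduction

Users whose data follow different distributions can still help one another. In the hierarchical model of [2], their parameters are drawn from a common population distribution, which they can learn by exchanging messages. The price of having to learn it is the total regret, the excess squared error over an oracle that knows the population. Zhou and Diggavi [1] asked how this regret trades against communication. For a single Gaussian population in $\mathbb R^d$, they showed that $\tilde\Theta(d)$ bits per user attain the unconstrained order of regret. That order is linear in $d$ and does not grow with the number $m$ of users.

For a single Gaussian, the oracle only shrinks toward a global mean. Personalization is often motivated by populations with several types of users, where the oracle must also infer each user's type. We determine the trade-off for such populations when no user may exceed $B=Rd$ bits. The regret is then proportional to $d(m/d)^\alpha$, up to logarithmic factors, and the rate $R$ sets the exponent $\alpha$. With $D=2^{-2R}$, and under the assumptions of Section II, the exponents are as follows.

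| Population | Simultaneous messages | Arbitrary interaction |
|---|---|---|
| Two clusters | $D/2$ | $D/2$ |
| Any fixed $k\ge3$ clusters | $D/(1+D)$ | $D/2$ |
| Low-dimensional nonparametric | not determined | $D/2$ |

The polynomial growth comes from rare clusters. A rare cluster can change the best estimate for many users and still be invisible in the compressed data. With three clusters, the rare one can hide between two large ones, where compression erases it faster. Interaction removes this second obstacle, because users can learn the large clusters and then describe those directions precisely. No amount of interaction removes the first.

**Contributions:** We first prove inequalities that compare Gaussian mixtures at two noise levels (Theorem III.1). We then characterize the regret in Theorem IV.1. The schemes (Theorem IV.5) combine a fixed-length Poisson representation with adaptive subspace learning. The lower bounds (Theorems IV.8 and IV.9) use rearrangement inequalities to show that, in the two senses needed, no quantizer reveals more about a random direction than the Gaussian test channel of the same rate.

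**Organization:** Section II gives the model. Section III treats noisier but uncompressed data, and Section IV treats communication constraints. The remaining proofs are in the Appendix.

## II. Problem Setting

User-$i$ holds $n$ independent samples from $\mathcal N(\boldsymbol\theta_i,\sigma_o^2\mathbb I_d)$, with average $\mathbf x_i$. The variances $\sigma_o^2>0$ and $\sigma^2\ge0$ are known. Put $\sigma_n^2=\sigma_o^2/n$ and $\bar\sigma^2=\sigma^2+\sigma_n^2$. Independently across users,
$$\xi_i\sim P,\qquad \boldsymbol\theta_i\mid\xi_i\sim\mathcal N(\bar\sigma\xi_i,\sigma^2\mathbb I_d),$$
where $P$ is unknown. Thus $X_i=\mathbf x_i/\bar\sigma$ has density $f_P=\int\phi(\cdot-\xi)P(d\xi)$, where $\phi$ is the standard Gaussian density.

Let $L=\log m$, the natural logarithm, and fix a radius $M\in[L,m]$. The constraint $\|\boldsymbol\mu\|^2\le d$ of [1] corresponds to $M=\sqrt d/\bar\sigma$. We consider two classes of distributions on $\{|\xi|\le M\}$.

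- $\mathcal P_k$ consists of those with at most $k$ atoms. There is no separation or minimum-weight condition.
- $\mathcal P_k^+\supset\mathcal P_k$ consists of those whose support lies in some $k$-dimensional subspace and is covered by $k$ balls of radius $L$.

Users share randomness $U$. In a *simultaneous* protocol, each user broadcasts $B$ bits computed from its data and $U$. In an *interactive* (blackboard) protocol, bits are broadcast one at a time. The past bits and $U$ determine the next speaker, and each user speaks at most $B$ times. In both cases $\hat{\boldsymbol\theta}_i$ may depend on the local data, $U$, and the whole transcript $Z$.

We fix $k\ge2$ and $R_0>0$, and assume throughout that $m$ is sufficiently large and
$$L^6\le d\le m,\qquad R_0\le R:=B/d\le L.\tag{1}$$
We write $D=2^{-2R}$ and $q=1-D$. Positive constants $c,C$ depend only on $k,R_0$ and may change between occurrences. The notation $a\preceq b$ means $a\le L^Cb$, and $\tilde\Theta$ means that this holds in both directions.

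### A. Performance metric

Let $\eta_P(x)=\mathbb E[\xi\mid X=x]=x+\nabla\log f_P(x)$. The Bayes estimator of $\boldsymbol\theta_i$ is $(\sigma^2/\bar\sigma^2)\mathbf x_i+(\sigma_n^2/\bar\sigma)\eta_P(X_i)$. Write any estimator in this form, with $\hat\eta_i$ in place of $\eta_P(X_i)$. By orthogonality, its total excess mean square error is
$$\kappa\sum_{i=1}^m\mathbb E|\hat\eta_i-\eta_P(X_i)|^2,\qquad \kappa=\frac{\sigma_n^4}{\sigma^2+\sigma_n^2}.$$
Its minimax values over a class $\mathcal P$ are denoted by $\mathrm{TotReg}_{\rm sim}(\mathcal P,B)$ and $\mathrm{TotReg}_{\rm int}(\mathcal P,B)$.

### B. Related works

Mixture populations for personalized estimation appear in [2], and with corrupted users in [3]. Without communication limits, the total regret for bounded scalar priors is polylogarithmic [4], [5], and its exact order is known [6]. Mixtures of $k$ Gaussians with bounded centers have squared Hellinger risk of order $d/m$ [7].

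For a single Gaussian mean, a constant number of bits per coordinate affects only the constant in the rate; see [8]–[10]. Dudeja and Hsu [11] prove blackboard lower bounds for hidden-direction models, including some mixtures, in order to obtain memory trade-offs. Advantages of interaction in other problems are shown in [12], [13]. Kipnis and Reeves [14] show that random spherical codes act like Gaussian noise, which is an achievability statement. To our knowledge, none of the exponents in the table was known.

The Poisson representation is due to Li and El Gamal [15] and was applied to personalized estimation in [1]. We combine it with binning, in the spirit of [16]. Our rare clusters are sparse mixtures of the kind studied in [17].

## III. Personalized estimation from noisier data

Let $h(P,P')=\int(\sqrt{f_P}-\sqrt{f_{P'}})^2$. For a linear map $K$, let $KP$ be the law of $K\xi$. Adding Gaussian noise to $X$ and rescaling replaces $P$ by $rP$ with $r\le1$. We quantify what this loses.

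Call a distribution *simple* if it has at most $L^{C_0}$ atoms and they span at most $2k$ dimensions. Here $C_0=C_0(k)$ is a sufficiently large constant. In this section $\epsilon\ge1/m$, and $r$ is bounded below by a positive constant.

**Theorem III.1.** *Suppose $h(rP,rP')\le\epsilon$.*

*(a) If $P,P'$ have at most $k$ atoms each, then $h(P,P')\preceq\epsilon^{1/(2-r^2)}$.*

*(b) If $P$ is simple and $P'=\delta_0$, then $h(P,P')\preceq\epsilon^{(1+r^2)/2}$.*

*(c) If $P,P'$ have at most two atoms each, then $h(P,P')\preceq\epsilon^{(1+r^2)/2}$.*

Throughout the section we work in the span of the atoms, which has bounded dimension. The points within $O(L)$ of an atom then have total volume $\preceq1$. Write $\Delta=f_P-f_{P'}$, $F=f_P+f_{P'}$ and $\tilde F=f_{rP}+f_{rP'}$. We use
$$h\le\int\frac{\Delta^2}{F}\le2h,\qquad |\nabla\log f_P|^2\le2\log\frac{\phi(0)}{f_P}.\tag{2}$$
The second bound, familiar from [4], is Jensen's inequality applied to $\mathbb E[e^{|x-\xi|^2/2}\mid X=x]=\phi(0)/f_P(x)$.

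### A. Comparison of two noise levels

**Lemma III.2.** *Suppose $h(P,P')\le\epsilon$ and $F(y)\ge e^{-L^3}$.*

*(i) For complex $z$ with $|z|\le L^{-5}$, we have $|\Delta(y+z)|^2\preceq\epsilon F(y)$. In particular, $|\nabla\Delta(y)|^2\preceq\epsilon F(y)$.*

*(ii) Suppose also that $P,P'$ have at most $k$ atoms each. If $g(\xi)=\int e^{\mathrm i\langle t,\xi\rangle}\omega(dt)$ with $\int(1+|t|)^{2k}|\omega|(dt)\preceq1$, then*
$$\Big|\int g(\xi)\phi(y-\xi)(P-P')(d\xi)\Big|^2\preceq\epsilon F(y).$$

*Proof.* (i) By (2), $\sqrt{2\log(2\phi(0)/F)}$ is 1-Lipschitz. So $F$ varies by at most a constant factor within distance $CL^{-2}$ of $y$. Also $|\Delta(x+\mathrm it)|\le e^{|t|^2/2}F(x)$. Hence $|\Delta|\le CF(y)$ on the polydisc of radius $2L^{-2}$ about $y$. On the polydisc of half that radius, the Taylor polynomial $p$ of degree $\lceil2L\rceil$ approximates $\Delta$ within $CF(y)/m$.

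Let $\mathcal Q$ be the real cube of half-width $L^{-2}$ about $y$. By (2), $\int_{\mathcal Q}p^2\le C\epsilon F(y)$. Nikolskii's polynomial inequality gives $\sup_{\mathcal Q}p^2\preceq\epsilon F(y)$. By Markov's polynomial inequality, each partial derivative multiplies the supremum norm by at most $5L^4$. Expanding about $y$ gives $|p(y+z)|\le C\sup_{\mathcal Q}|p|$. The gradient bound follows from Cauchy's estimate.

(ii) The function $S(t)=\int e^{\mathrm i\langle t,\xi\rangle}\phi(y-\xi)(P-P')(d\xi)$ satisfies $|S(t)|\le|\Delta(y+\mathrm it)|$. Turán's lemma [18] states that a linear combination $S$ of $N$ exponentials $e^{\mathrm i\lambda t}$ with real $\lambda$ satisfies $\sup_I|S|\le(C|I|/|J|)^{N-1}\sup_J|S|$ for intervals $J\subset I$. Applying it on lines through the origin and using (i) gives $|S(t)|\preceq(1+|t|)^{2k}\sqrt{\epsilon F(y)}$. Now integrate against $\omega$. □

The visibility of one atom against a standard Gaussian background is measured by
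$$\Gamma(w,\mu)=\sup_x\min\{g(x),g(x)^2/\phi(x)\},\qquad g=w\phi(\cdot-\mu).$$

**Lemma III.3.** *For $0<w\le1$, we have $\Gamma(w,\mu)\le C\,\Gamma(w,r\mu)^{(1+r^2)/2}$. The supremum defining $\Gamma(w,r\mu)$ is attained at a point $y$ with $|y|\le2|\mu|$ and $|y-r\mu|^2\le2\log(1/w)$.*

*Proof.* For $s\in[0,1]$,
$$\min\{g,g^2/\phi\}\le g^{1+s}\phi^{-s}=\big(we^{s|\mu|^2/2}\big)^{1+s}\phi(\cdot-(1+s)\mu).$$
Equality holds at $(1+s)\mu$ if $g=\phi$ there, if $s=0$ and $g\ge\phi$ there, or if $s=1$ and $g\le\phi$ there. By continuity one of these cases occurs. Thus $\Gamma(w,\mu)=\phi(0)\min_s(we^{s|\mu|^2/2})^{1+s}$.

Take such an $s$ for $r\mu$, and set $b=we^{sr^2|\mu|^2/2}$. Since $b^{1+s}\le w$, we have $b\le1$. This gives the claims about $y=(1+s)r\mu$. Using the parameter $sr^2$ for $\mu$ gives
$$\Gamma(w,\mu)\le\phi(0)b^{1+sr^2}\le\phi(0)b^{(1+s)(1+r^2)/2}.\qquad\square$$

*Proof of Theorem III.1.* We may assume $\epsilon\le1$. Part (c) is proved in Appendix A.

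(a) It suffices to bound $\Delta^2/F$ at points $x$ within $L$ of an atom that satisfy $F(x)\ge e^{-L^3}$. The other points have $F$-mass at most $1/m$. By Jensen's inequality,
$$F(x)\le\tilde F(rx)\le CF(x)^{r^2}.$$
Apply Lemma III.2(ii) to $rP,rP'$ at $y=rx$, with $g(\zeta)=\exp(-(1-r^2)|rx-\zeta|^2/(2r^2))$. The integral there equals $\Delta(x)$, so $\Delta(x)^2\preceq\epsilon F(x)^{r^2}$. Since $|\Delta|\le F$,
$$(\Delta^2/F)^{2-r^2}\le\Delta^2/F^{r^2}\preceq\epsilon.$$

(b) Comparing the probabilities of $\{|y|>rL/4\}$ under $f_{rP}$ and $\phi$ gives $P(|\xi|>L/2)\le C\epsilon$.

Next, $\|f_{rP}-\phi\|_1\le2\sqrt\epsilon$ implies $|\mathbb Ee^{\mathrm i\langle t,\xi\rangle}-1|\le C\sqrt\epsilon$ for $|t|\le1$. Averaging the real part over $t$ gives $\mathbb E\min(|\xi|^2,1)\le C\sqrt\epsilon$. The imaginary part then gives $|\mathbb E\,\xi\mathbf 1\{|\xi|\le1/L\}|\preceq\sqrt\epsilon$.

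Let $\mu_j$ be the atoms of norm greater than $1/L$, with weights $w_j$. Taylor expansion at the other atoms gives, for $a\in\{r,1\}$ and $|x|\le L$,
$$f_{aP}(x)-\phi(x)=\sum_jw_j\phi(x-a\mu_j)+e_a(x),\qquad|e_a(x)|\preceq\sqrt\epsilon\,\phi(x).\tag{3}$$
Let $g$ be the sum in (3) for $a=r$. On $\{|x|\le L\}$ we have $\tilde F\le C\phi+g$. Lemma III.2(i) therefore gives $g^2\preceq\epsilon(\phi+g)$, that is, $\min\{g,g^2/\phi\}\preceq\epsilon$. The same bound holds for each summand of $g$.

By Lemma III.3, $\Gamma(w_j,\mu_j)\preceq\epsilon^{(1+r^2)/2}$ whenever $|\mu_j|\le L/2$. For the remaining atoms, $\Gamma(w_j,\mu_j)\le w_j\le C\epsilon$. Now (3) with $a=1$ gives
$$\Delta^2/F\preceq\epsilon+\sum_j\Gamma(w_j,\mu_j)\preceq\epsilon^{(1+r^2)/2}\quad\text{on }\{|x|\le L\}.$$
The complement has $F$-mass at most $C\epsilon$. □

### B. From Hellinger distance to regret

Let $P=\sum_jw_j\delta_{\mu_j}$, and let $b_j$ be the distance from $\mu_j$ to the support of $P'$. Define
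$$\mathrm{Loss}(P,P')=\int\min\{|\eta_P-\eta_{P'}|^2,16d\}f_P,\qquad \mathrm{Far}(P,P')=\sum_{j:\,b_j>L}w_j\min(b_j^2,d).$$
The next lemma is a variant of the regret–Hellinger inequalities of [4], [6]. The second term accounts for distant clusters that $P'$ misses.

**Lemma III.4.** *If $P,P'$ are simple, all their weights are at least $m^{-C_0}$, and $h(P,P')\le\epsilon$, then $\mathrm{Loss}(P,P')\preceq\epsilon+\mathrm{Far}(P,P')$.*

*Proof.* Put $s=\nabla\log f_P$ and $s'=\nabla\log f_{P'}$. By (2), $|s(x)|^2\le\mathrm{dist}(x,\mathrm{supp}\,P)^2+CL$, and likewise for $s'$. Moreover,
$$\eta_P-\eta_{P'}=s-s'=\frac{2\nabla\Delta-(s+s')\Delta}{F}.$$
Consider the set of points within $L$ of $\mathrm{supp}\,P$ and within $2L$ of $\mathrm{supp}\,P'$. It has volume $\preceq1$, and on it Lemma III.2(i) gives $|s-s'|^2f_P\preceq\epsilon$.

If $X$ is outside this set, there are two cases. The event $|X-\xi|>L$ has probability at most $e^{-L^2/3}$ and contributes at most $1/m$. Otherwise $\xi=\mu_j$ with $b_j>L$, and then $|s-s'|\le Cb_j$. □

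## IV. Personalized estimation with communication constraints

**Theorem IV.1.** *Fix $k\ge2$ and $R_0>0$. Assume (1), $L\le M\le m$, and that $m$ is sufficiently large. For $\mathcal P=\mathcal P_k$ and for $\mathcal P=\mathcal P_k^+$,*
$$\mathrm{TotReg}_{\rm int}(\mathcal P,B)=\tilde\Theta\big(\kappa d\,(m/d)^{D/2}\big).$$
*For simultaneous protocols,*
$$\mathrm{TotReg}_{\rm sim}(\mathcal P_k,B)=\begin{cases}\tilde\Theta\big(\kappa d\,(m/d)^{D/2}\big),&k=2,\\[2pt] \tilde\Theta\big(\kappa d\,(m/d)^{D/(1+D)}\big),&k\ge3.\end{cases}$$

The theorem follows from Theorems IV.5, IV.8 and IV.9 below.

**Remark:** The regret is $\preceq\kappa d$ exactly when $D\log(m/d)=O(\log\log m)$. If $m\ge d^{1+c}$, the necessary and sufficient budget for this is $(\frac12+o(1))\,d\log_2\log m$ bits, with or without interaction.

**Remark:** The hard limit matters. The constraint in [1] is on entropy. Under that constraint, each user can transmit at rate $L$ with probability $R/(2L)$ and otherwise stay silent. Our simultaneous scheme needs only $m/L^4$ active users in each half, so it then has regret $\preceq\kappa d$ on $\mathcal P_k$. The two constraints therefore differ by a power of $m/d$ at every fixed $R$.

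**Remark:** If $\alpha$ is any of the exponents above, the minimax squared Hellinger risk for estimating $f_P$ from the transcript in the same setting is $\tilde\Theta((d/m)^{1-\alpha})$. See Appendix D.

### A. Estimation via Poisson representation

We first reduce to a finite class. The proof is in Appendix B.

**Lemma IV.2.** *For $\mathcal P\in\{\mathcal P_k,\mathcal P_k^+\}$ there is a finite set $\mathcal F$ of distributions, with $\log|\mathcal F|\preceq d$, that has the following properties.*

- *Each member has at most $L^{C_0}/2$ atoms, and at most $k$ atoms if $\mathcal P=\mathcal P_k$. The atoms span at most $k$ dimensions, have norm at most $2m$, and have weight at least $m^{1-C_0}$.*
- *Suppose a protocol on $\lfloor m/2\rfloor$ users outputs $\tilde P$ with $\mathbb E\,\mathrm{Loss}(P,\tilde P)\le a$ for every $P\in\mathcal F$. Then a protocol of the same type has total regret at most $\kappa(ma+1)$ on $\mathcal P$.*

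Set $r^2=1-De^{6/L}$ and $\sigma_s^2=r^{-2}-1$, so that $q-7/L\le r^2\le q$. Let $\phi_s$ be the density of $\mathcal N(0,\sigma_s^2\mathbb I_d)$. Each user has an independent copy of the following code.

- **Shared randomness.** Draw a Poisson process of points $(y,t)\in\mathbb R^d\times[0,\infty)$ with Lebesgue intensity. Give each point an independent uniform label of $B-\lceil d/L\rceil$ bits.
- **Encoding.** Select the point minimizing $t/\phi_s(y-X)$, call its first coordinate $Y$, and send its label.

The values $t/\phi_s(y-X)$ form a unit-rate Poisson process with independent marks $y\sim\mathcal N(X,\sigma_s^2\mathbb I_d)$. Hence $rY\mid\xi\sim\mathcal N(r\xi,\mathbb I_d)$.

**Lemma IV.3.** *For every set $\mathcal C$ of at most $m$ points, there is a decoder that recovers $Y$ with error probability at most $e^{-cd/L^2}$ whenever $\xi\in\mathcal C$.*

*Proof.* Put $\delta=1/L$. Except with probability $e^{-cd/L^2}$, the minimum is at most $d$, $|Y-X|^2\ge(1-\delta)\sigma_s^2d$, and $|Y-\xi|^2\le(1+\delta)d/r^2$. The selected point then lies in
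$$\big\{(y,t):\ \mathrm{dist}(y,\mathcal C)^2\le(1+\delta)d/r^2,\ \ t\le d(2\pi\sigma_s^2)^{-d/2}e^{-(1-\delta)d/2}\big\}.$$
A ball of radius $a\sqrt d$ has volume at most $(2\pi ea^2)^{d/2}$. So this region has volume at most $md(1-r^2)^{-d/2}e^{\delta d}=md\,2^Be^{-2\delta d}$. The decoder searches it for the received label. Labels are independent of the selection, so another point there has that label with probability at most $md\,e^{-\delta d}$. □

The remaining bits describe a publicly known subspace $S$ with $\dim S\le k\lceil L^3\rceil$. Let $\Pi$ be the projection onto $S$. The user sends the coordinates of $\Pi X$, clipped to $[-3m,3m]$ and rounded to mesh $m^{-4}$. This takes $O(L^4)\le d/L$ bits. Write $K_S=\Pi+r\Pi^\perp$.

Let $Q_P$ be the joint law of one user's shared randomness and message. Given a batch of users, let $\hat P$ maximize the likelihood over $\{Q_{P'}:P'\in\mathcal F\}$. The decoder of Lemma IV.3 is used only in the analysis.

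**Lemma IV.4.** *If $P\in\mathcal F$ and the batch has $m_0\ge m/L^4$ users, then with probability at least $1-m^{-3}$,*
$$h(K_SP,K_S\hat P)\preceq d/m,\qquad\mathrm{Far}(P,\hat P)\preceq d/m.$$

*Proof.* Let $H$ denote Hellinger distance. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $P'$ has likelihood at least that of $P$ with probability at most $e^{-m_0H^2(Q_P,Q_{P'})/2}$. A union bound gives $H^2(Q_P,Q_{\hat P})\preceq d/m$, except with probability $m^{-4}$.

For any $P'\in\mathcal F$, decode with $\mathcal C=\mathrm{supp}\,P\cup\mathrm{supp}\,P'$. Keep $r\Pi^\perp Y$ and add a uniform point of the reported grid cell in $S$. Under $P$ and $P'$, the result is within $m^{-2}$ in total variation of $f_{K_SP}$ and $f_{K_SP'}$, respectively. Data processing proves the first bound.

For the second bound, atoms with $w_j<L^2/m_0$ contribute $\preceq d/m$. Except with probability $m^{-4}$, every other atom is drawn by at least $m_0w_j/2$ users. Fix such an atom and a $P'$ for which $b_j>L$.

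Test whether the decoded point is closer to $\mu_j$ than to every atom of $P'$. This separates $Q_{\delta_{\mu_j}}$ from $Q_{P'}$ with both errors at most $L^{C_0}e^{-r^2b_j^2/8}+e^{-cd/L^2}$. Since $Q_P\ge w_jQ_{\delta_{\mu_j}}$,
$$a_j:=\int\sqrt{\frac{dQ_{P'}}{dQ_P}}\,dQ_{\delta_{\mu_j}}\le w_j^{-1/2}\int\sqrt{dQ_{P'}\,dQ_{\delta_{\mu_j}}}\le e^{-c\min(b_j^2,\,d/L^2)}.$$
The analogous quantities for all atoms satisfy $\sum_lw_la_l\le1$. Condition on the $\xi_i$ and apply Markov's inequality again. The probability that $P'$ has likelihood at least that of $P$, while $\mu_j$ is drawn at least $m_0w_j/2$ times, is at most
$$a_j^{m_0w_j/2}(1+w_j)^{m_0}\le e^{-cm_0w_j\min(b_j^2,\,d/L^2)}.$$
A union bound over $P'$ and $j$ gives $w_j\min(b_j^2,d)\preceq d/m$ for every term of $\mathrm{Far}(P,\hat P)$. □

**Theorem IV.5.** *The upper bounds of Theorem IV.1 hold. The interactive bound is attained in $\lceil L^3\rceil$ rounds, with one message per user.*

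*Proof.* We bound the expected loss for $P\in\mathcal F$ and apply Lemma IV.2. The failure events of Lemma IV.4 contribute at most $1/m$. Changing an exponent of $d/m$ by $O(1/L)$ costs only a constant factor.

*Simultaneous protocols.* Use one batch with $S=\{0\}$, and output $\hat P$. Lemma IV.4, Theorem III.1(a) and Lemma III.4 give loss $\preceq(d/m)^{1/(2-q)}$. For $k=2$, part (c) improves this to $(d/m)^{(1+q)/2}$. Multiplying by $m$ gives the stated bounds.

*Interactive protocols.* Use $T=\lceil L^3\rceil$ equal batches. Start with $S_1=\{0\}$. Batch $t$ uses $S_t$, with projection $\Pi_t$, and produces $\hat P_t$. Set $S_{t+1}=S_t+\mathrm{span}(\mathrm{supp}\,\hat P_t)$. The output is
$$\tilde P=(1-1/m)\,\Pi_T\hat P_T+\hat P_1/m.$$
By Lemma IV.4, applied conditionally on earlier batches, we may assume that $h(K_{S_t}P,K_{S_t}\hat P_t)\le\epsilon:=L^Cd/m$ for all $t$. We may also assume $\mathrm{Far}(P,\tilde P)\le\mathrm{Far}(P,\hat P_1)\le\epsilon$.

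We first find a round that makes little progress. On $V=\mathrm{span}(\mathrm{supp}\,P)$, consider the decreasing quadratic forms
$$G_t(\xi)=|\Pi_t^\perp\xi|^2+m^{-4}|\xi|^2.$$
Their determinants lie in $[m^{-4k},2^k]$, so some $t<T$ has $\det G_{t+1}\ge e^{-1/L}\det G_t$. All eigenvalues of $G_{t+1}$ relative to $G_t$ are at most one. Therefore
$$G_{t+1}\ge e^{-1/L}G_t.\tag{4}$$

Let $P_*$ be the posterior of $\xi$ given $\Pi_tX$. For a linear map $K$ on $V$, put $\mathcal D(K)=\mathbb E\,h(KP_*,\delta_0)$. This is the squared Hellinger distance between the laws of $(\Pi_tX,K\xi+W)$ and $(\Pi_tX,W)$, where $W$ is independent standard Gaussian noise. If $|K'\xi|\le|K\xi|$ on $V$, then $\mathcal D(K')\le\mathcal D(K)$. Indeed, a contraction followed by added noise converts one observation into the other.

Under $\hat P_t$ we have $\Pi_{t+1}^\perp\xi=0$. Taking marginals and using the triangle inequality gives $\mathcal D(r\Pi_{t+1}^\perp)\le4\epsilon$. Now append the coordinates $rm^{-2}\xi$, whose norm is at most $2/m$. This gives a map $K$ with $|K\xi|^2=r^2G_{t+1}(\xi)$ and $\mathcal D(K)\le9\epsilon$. By (4),
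$$\mathcal D(re^{-1/(2L)}\Pi_t^\perp)\le9\epsilon.$$
Apply Theorem III.1(b) to each $\Pi_t^\perp P_*$, adding $1/m$ to its Hellinger bound, and average using Jensen's inequality. This yields
$$h(P,\Pi_tP)=\mathcal D(\Pi_t^\perp)\preceq(d/m)^{(1+q)/2}.$$

Since $S_t\subset S_T$, data processing gives $h(\Pi_TP,\Pi_tP)\le h(P,\Pi_tP)$. It also gives $h(\Pi_TP,\Pi_T\hat P_T)\le\epsilon$. Hence $h(P,\tilde P)\preceq(d/m)^{(1+q)/2}$, and Lemma III.4 completes the proof. □

### B. Lower bounds of regret under communication constraints

We put a prior on $P$. We may then fix all auxiliary randomness and treat the protocol as deterministic. This includes the residuals of the samples about $\mathbf x_i$, which are independent of $(\xi_i,\boldsymbol\theta_i,\mathbf x_i)$. We pad the protocol so that each user sends exactly $B$ bits.

The inputs consistent with the first $t$ bits form a product $A_{1,t}\times\dots\times A_{m,t}$. When the other users' data are fixed, the possible sets $A_{i,t}$ partition $\mathbb R^d$ into at most $2^B$ cells.

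Write $\gamma_y=\mathcal N(y,\mathbb I_d)$ and $\gamma=\gamma_0$. The next lemma is proved in Appendix C. Its exponents are exactly those of the Gaussian channel with $r^2=q$.

**Lemma IV.6.** *Let $\rho^2\le2L$, and let $v$ be uniform on the unit sphere.*

*(a) Run any interactive protocol on i.i.d. data from $\gamma$, independent of $v$. For every $t$ and every set $I$ of at most $d/L^4$ users,*
$$\mathbb E\prod_{i\in I}\Big(\frac{\gamma_{\rho v}(A_{i,t})}{\gamma(A_{i,t})}\Big)^2\le\big(Ce^{q\rho^2}\big)^{|I|}.$$

*(b) In any partition into at most $2^B$ cells, the cells violating*
$$\tfrac12\big(\gamma_{\rho v}(A)+\gamma_{-\rho v}(A)\big)\ge ce^{-q\rho^2/2}\gamma(A)\tag{5}$$
*have expected total $\gamma$-measure at most $e^{-cd/L^2}$.*

Both hard families have the form $P_u=(1-w)P_0+w\delta_u$ with $w\le1/2$. Here $u$ is uniform on a centered sphere of radius at least one in a subspace $E$. This subspace is orthogonal to $\mathrm{supp}\,P_0$ and has dimension at least $d-1$.

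Let $\mathbb P$ be the joint law of $u$ and data from $f_{P_u}$. Let $\mathbb P_0$ be the law with data from $f_{P_0}$, independent of $u$. The likelihood ratio of $u$ and the first $t$ bits is
$$\Lambda_t=\prod_i\Lambda_{i,t},\qquad\Lambda_{i,t}=\frac{\int_{A_{i,t}}f_{P_u}}{\int_{A_{i,t}}f_{P_0}}\ge\frac12.$$

**Lemma IV.7.** *Suppose $\int f_{P_u}^2/f_{P_0}\le4$ and $\mathbb P(\log\Lambda_{mB}>d/L)=o(1)$. Suppose also that, under $P_u$, the posterior probability of $\xi=u$ given $X$ is at least $1/3$ with probability at least $p$, where $mp\to\infty$. Then the total regret, averaged over $u$, is at least $c\kappa mp$.*

*Proof.* Let $\mathcal A_i$ be the event that the projection of $\hat\eta_i$ on $E$ is nonzero and within $60^\circ$ of $u$. The spherical cap bound gives $\mathbb P_0(\mathcal A_i)\le e^{-(d-1)/8}$. The likelihood ratio of $(u,Z,X_i)$ is at most $2\Lambda_{mB}f_{P_u}(X_i)/f_{P_0}(X_i)$. By Cauchy–Schwarz,
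$$\mathbb P(\mathcal A_i,\ \log\Lambda_{mB}\le d/L)\le4e^{d/L-(d-1)/16}.$$
So with probability $1-o(1)$, no $\mathcal A_i$ occurs and at least $mp/2$ users have posterior probability $\pi_i\ge1/3$. The projection of $\eta_{P_u}(X_i)$ on $E$ is $\pi_iu$. Each of these users therefore has squared error at least $1/12$. □

In both applications we set $\epsilon=d/(mL^5)$. Then $1/m\le\epsilon\le L^{-5}$ and $m\epsilon\ge L$.

**Theorem IV.8.** *Under (1), $\mathrm{TotReg}_{\rm int}(\mathcal P_2,B)\succeq\kappa d(m/d)^{D/2}$.*

*Proof.* Take $P_0=\delta_0$ and $u=\rho v$, with
$$e^{-(1+q)\rho^2}=\epsilon,\qquad w=e^{-(1+2q)\rho^2/2}.$$
Then $w^2e^{q\rho^2}=\epsilon$ and $\int f_{P_u}^2/\phi\le1+w^2e^{\rho^2}\le2$. The posterior probability of $u$ is at least $1/2$ when $\langle v,X\rangle\ge(1+q)\rho$. So we can take $p=c\epsilon^{(1+q)/2}/\rho$, and it remains to bound $\Lambda_{mB}$.

*Step 1: an exponential moment under $\mathbb P_0$.* Define
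$$\psi(x)=\log x+1/x-1\ge0,\qquad\Psi_t=\sum_i\psi(\Lambda_{i,t}),\qquad N=\lfloor d/L^4\rfloor.$$
For $x\ge1/2$ we have $e^{2\psi(x)}\le1+C(x-1)^2$. Hence
$$e^{2\Psi_t}\le\prod_i(1+y_i),\qquad y_i=Cw^2\Big(1+\frac{\gamma_{\rho v}(A_{i,t})^2}{\gamma(A_{i,t})^2}\Big).$$
For any nonnegative numbers $y_i$,
$$\min\Big\{\prod_i(1+y_i),\,e^{N/2}\Big\}\le2\sum_{|I|\le N}\prod_{i\in I}y_i.$$
To see this, scale the $y_i$ down, if necessary, until the product equals the left side. Independent Bernoulli variables with means $y_i/(1+y_i)$ then have expected sum at most $N/2$. Their sum is at most $N$ with probability at least $1/2$, which is the claim.

Lemma IV.6(a) now gives
$$\mathbb E_0\,e^{2\min(\Psi_t,N/4)}\le2\sum_{j\le N}\binom mj(C\epsilon)^j\le2e^{Cm\epsilon}.\tag{6}$$

*Step 2: an identity for the information.* Let $\tau$ be the first $t$ with $\Psi_t\ge N/4$, or $mB$ if there is none. Given $u$, it is a stopping time.

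Let $\mathbb P_i$ be $\mathbb P$ with only user-$i$'s data replaced by data from $\gamma$. On $u$ and the stopped transcript, $d\mathbb P/d\mathbb P_i=\Lambda_{i,\tau}$. Thus $\mathbb E[1/\Lambda_{i,\tau}]=1$, and $\mathbb E\Lambda_{i,\tau}\le2$ by data processing. The first identity shows that the relative entropy of $\mathbb P$ to $\mathbb P_0$ at time $\tau$ is
$$\mathrm{KL}:=\mathbb E\log\Lambda_\tau=\mathbb E\Psi_\tau.$$

*Step 3: closing the bound.* Put $J=\mathbb E\min(\Psi_\tau,N/4)$. Each bit changes only one summand of $\Psi_t$, so
$$\mathrm{KL}\le J+\mathbb E\max_i\psi(\Lambda_{i,\tau})\le J+1+\log(2m).$$
The Donsker–Varadhan inequality, with (6) summed over $t\le mB$, gives
$$2J\le\mathrm{KL}+Cm\epsilon+CL.$$
Together these show that $J$ and $\mathrm{KL}$ are at most $Cd/L^5$. Finally $\mathbb E(\log\Lambda_\tau)_+\le\mathrm{KL}+1$, so
$$\mathbb P(\log\Lambda_{mB}>d/L)\le\frac{4J}{N}+\frac{(\mathrm{KL}+1)L}{d}=o(1).$$
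Lemma IV.7 gives regret at least $c\kappa m\epsilon^{1-D/2}/\rho$. □

**Theorem IV.9.** *Under (1), $\mathrm{TotReg}_{\rm sim}(\mathcal P_3,B)\succeq\kappa d(m/d)^{D/(1+D)}$.*

*Proof.* Draw $v$ uniformly, and take $P_0=\frac12(\delta_{\rho v}+\delta_{-\rho v})$. Let $u$ be a uniform unit vector in $v^\perp$, and set
$$w=e^{-\rho^2/2}=\epsilon^{1/(2-q)}.$$
The users' partitions do not depend on $v$. By Lemma IV.6(b), with probability $1-o(1)$, the cells violating (5) have $\gamma$-measure at most $m^{-4}$ in all $m$ partitions. Fix such a $v$.

Since $f_{P_0}(x)=w\phi(x)\cosh(\rho\langle v,x\rangle)\ge w\phi(x)$, we have $\int f_{P_u}^2/f_{P_0}\le1+ew\le4$. In each partition, $\sum_A\gamma_u(A)^2/\gamma(A)\le e$. By Cauchy–Schwarz, the violating cells contribute at most $Cm^{-2}$ to this sum. So the $\chi^2$-divergence of one message is at most
$$w^2\sum_A\frac{\gamma_u(A)^2}{\int_Af_{P_0}}\le Cw^2e^{q\rho^2/2}+Cwm^{-2}\le C\epsilon.$$
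The messages are independent given $u$, so $\mathbb E\Lambda_{mB}\le e^{Cm\epsilon}$. Markov's inequality gives $\mathbb P(\log\Lambda_{mB}>d/L)=o(1)$.

If $|\langle v,X\rangle|\le1/\rho$ and $\langle u,X\rangle\ge1/2$, the posterior probability of $u$ is at least $1/(1+\cosh1)>1/3$. This event has probability at least $cw/\rho$. Lemma IV.7 gives regret at least $c\kappa m\epsilon^{1/(1+D)}/\rho$. □

## V. Conclusion

For a fixed number of clusters, known variances, and the range (1), we found the exact exponent of the regret under a hard bit limit. It is $D/2$ with interaction. Without interaction it is $D/2$ for two clusters and $D/(1+D)$ for three or more. We have not determined the logarithmic factors, the regime $B=o(d)$, or the simultaneous exponent for $\mathcal P_k^+$. Our estimators use exhaustive search, and we make no claim of computational efficiency.

## Appendix

### A. Proof of Theorem III.1(c)

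We may assume $\epsilon\le L^{-C_1}$ for a large constant $C_1$. Translate so that $P$ has an atom of weight at least $1/2$ at the origin. Link atoms of $P+P'$ at distance at most $1/L$, and call the connected components *groups*.

For a group $I$, choose an atom $\mu_I$ in it, taking $\mu_I=0$ for the group $I_0$ of the origin. Let $p_I$ be its mass under $(P+P')/2$, and let $\Delta_I$ be its contribution to $\Delta$. Put $g_I=p_I\phi(\cdot-r\mu_I)$.

Since $|\Delta_I|\le F$, it suffices to bound $\Delta_I(x)^2/F(x)$ when $p_I\ge m^{-2}$ and $|x-\mu_I|\le L$. For $x$ in this ball, put
$$a_I=\frac{\Delta_I(x)}{p_I\phi(x-\mu_I)},\qquad\text{so that }|a_I|\le C.$$

Suppose $g_I(y)\ge m^{-5}$, which implies $|y-r\mu_I|\le L$. Choose a smooth cutoff $\chi$ that equals one on $I$ and zero on the other atoms. It can be supported within $5/L$ of $\mu_I$, with derivatives of each fixed order $\preceq1$. Define
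$$g(r\xi)=\chi(\xi)\frac{\phi(x-\xi)\,\phi(y-r\mu_I)}{\phi(x-\mu_I)\,\phi(y-r\xi)}.$$
Its derivatives of each fixed order are also $\preceq1$, so it satisfies the Fourier condition of Lemma III.2(ii). Applying that lemma to $rP,rP'$ gives
$$a_I^2g_I(y)^2\preceq\epsilon\tilde F(y)\le C\epsilon\sum_Jg_J(y).\tag{7}$$
In the last step, groups with $|y-r\mu_J|>L$ contribute less than $g_I(y)$ to $\tilde F(y)$.

Taking $I=I_0$ and $y=0$ gives $a_{I_0}^2\preceq\epsilon$, and hence $\Delta_{I_0}^2/F\preceq\epsilon$. It also shows that $I_0$ contains an atom of $P'$, since otherwise $a_{I_0}\ge c$. So besides $I_0$ there is either at most one group, or two singleton groups, each with $|a_I|=2$.

Let $I\ne I_0$, and let $y$ be the maximizer for $\Gamma(p_I,r\mu_I)$ from Lemma III.3. Then $g_I(y)\ge m^{-5}$. If no third group $J$ has $g_J(y)>g_I(y)$, then (7) gives
$$a_I^2\,\Gamma(p_I,r\mu_I)\preceq\epsilon.$$
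Otherwise, apply (7) to the singleton $J$. Since $\min\{g,g^2/\phi\}$ increases with $g$, the same bound follows.

Finally $F(x)\ge c(\phi(x)+p_I\phi(x-\mu_I))$. Using Lemma III.3 and $|a_I|\le C$,
$$\frac{\Delta_I(x)^2}{F(x)}\le Ca_I^2\,\Gamma(p_I,\mu_I)\le C\big(a_I^2\,\Gamma(p_I,r\mu_I)\big)^{(1+r^2)/2}\preceq\epsilon^{(1+r^2)/2}.\qquad\square$$

### B. Proof of Lemma IV.2

For $P\in\mathcal P_k^+$ we first match moments, as in [19]. Split $P$ into $k$ pieces, each in a ball of radius $L$ in its subspace. By Carathéodory's theorem, each piece can be replaced by $O(L^{2k})$ atoms with the same moments up to degree $\lceil10L^2\rceil+1$.

In the Hermite expansion of $\phi(\cdot-\xi)$ about the center of a ball, the term of degree $j$ has $L^1$-norm at most $L^j/\sqrt{j!}$. The replacement therefore changes $f_P$ and $\eta_Pf_P=\int\xi\,\phi(\cdot-\xi)P(d\xi)$ by at most $Cme^{-L^2}$ in $L^1$. For $\mathcal P_k$ this step is omitted.

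Next round the weights, an orthonormal basis of the subspace, and the coordinates of the atoms in that basis to multiples of $m^{-C}$. Let $\mathcal F$ be the set of possible results. It has the stated size and structure. Every $P$ has an approximant $P^\circ\in\mathcal F$ with
$$\|f_P-f_{P^\circ}\|_1+\|\eta_Pf_P-\eta_{P^\circ}f_{P^\circ}\|_1\le m^{-6}.$$
It follows that $\int|\eta_P-\eta_{P^\circ}|f_P\le3m^{-5}$, and that the laws of all the data are within $m^{-5}$ in total variation. The truncated squared error is bounded by $16d$ and is $8\sqrt d$-Lipschitz. So the expected loss under $P$ is at most $a+m^{-2}$.

Run the protocol separately on two halves of the users. Each user takes $\tilde P$ from a half that does not contain it. It outputs the projection of $\eta_{\tilde P}(X_i)$ onto the ball of radius $2\sqrt d$ about $X_i$. If this ball contains $\eta_P(X_i)$, the squared error is at most the truncated error. The opposite event contributes at most $e^{-cd}$, since Jensen's inequality gives $\mathbb Ee^{|\eta_P(X)-X|^2/4}\le2^{d/2}$. □

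### C. Proof of Lemma IV.6

Say that a random vector is *dominated* by a centered ball $\mathbb B$ if its density is at most $1/\mathrm{vol}(\mathbb B)$. We use two known inequalities.

**(R1)** For independent vectors $V_j$ dominated by $\mathbb B$, the probability $\Pr(|\sum_jV_j|\le t)$ is largest when all are uniform on $\mathbb B$. The Rogers–Brascamp–Lieb–Luttinger inequality [20] reduces this to symmetric decreasing densities. Convolutions of such functions are symmetric decreasing, so each density can then be replaced in turn by the uniform one.

**(R2)** For independent $V,W$ dominated by $\mathbb B,\mathbb B'$ and for $p\ge1$, the moment $\mathbb E|\langle V,W\rangle|^p$ is smallest when both are uniform on their balls. This is the moment-entropy inequality of [21] for Rényi order infinity; see also [22].

*Cells are dominated by balls.* Put $\delta=1/L$ and $\varrho=2^{-R}e^{-2\delta}$. Let $\mathbb B$ have radius $\varrho\sqrt d$, and let $\mathbb S=\{x:||x|^2-d|\le\delta d\}$. Call a cell $A$ *regular* if
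$$\gamma(A)\ge2^{-B}e^{-\delta d}\quad\text{and}\quad\gamma(A\cap\mathbb S)\ge\gamma(A)/2.$$
In a partition into at most $2^B$ cells, the irregular cells have total measure at most $e^{-\delta d}+2\gamma(\mathbb S^c)\le e^{-cd/L^2}$. For regular $A$, the law $\nu_A=\gamma(\cdot\mid A\cap\mathbb S)$ has density at most
$$2^{B+1}e^{3\delta d/2}(2\pi e)^{-d/2}\le1/\mathrm{vol}(\mathbb B).$$

*Proof of (a).* Let $j=|I|\ge1$. Given the first $t$ bits, the $X_i$ are independent with laws $\gamma(\cdot\mid A_{i,t})$. Draw conditionally independent copies $X_i'$. Put $V=j^{-1/2}\sum_{i\in I}X_i$ and $V'=j^{-1/2}\sum_{i\in I}X_i'$. Both have law $\gamma$, and the expectation in (a) equals
$$e^{-j\rho^2}\,\mathbb E\,e^{\rho\sqrt j\langle v,V+V'\rangle}.\tag{8}$$

Except with probability $e^{-cd/L^2}$, all $j$ cells are regular and all $2j$ vectors lie in $\mathbb S$. Conditional on this event and the transcript, (R1) applies to $V-V'$. By Stirling's formula, the uniform density on $\mathbb B$ is at most $C\sqrt d$ times the density of $\mathcal N(0,\varrho^2\mathbb I_d)$. So the conditional probability that $|V-V'|^2\le2(1-\delta)\varrho^2d$ is at most
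$$(C\sqrt d)^{2j}e^{-\delta^2d/4}\le e^{-cd/L^2}.$$
Therefore, outside an event of probability $e^{-cd/L^2}$ that is independent of $v$,
$$|V+V'|^2=2|V|^2+2|V'|^2-|V-V'|^2\le(4-2D+14\delta)d.$$
Since $\mathbb E_ve^{\langle v,y\rangle}\le e^{|y|^2/(2d)}$, this part of (8) is at most $e^{j\rho^2(q+7\delta)}\le(Ce^{q\rho^2})^j$. By Cauchy–Schwarz and the Gaussian marginals of $V,V'$, the exceptional event contributes at most $e^{-cd/L^2+4j\rho^2}\le1$.

*Proof of (b).* Fix a regular cell $A$, and let $V\sim\nu_A$. Put $a=\varrho^2\rho^2e^{-2\delta}$, so that $D\rho^2-12\le a\le2L$. Call $v$ *bad* if $\mathbb E\cosh(\rho\langle v,V\rangle)\le e^{a/2}/5$. For any other $v$, the left side of (5) is at least
$$\tfrac12\gamma(A)\,e^{-\rho^2/2}\,e^{a/2}/5\ge ce^{-q\rho^2/2}\gamma(A).$$
It therefore suffices to show that the bad directions have measure less than $e^{-\delta d}$.

Suppose otherwise. Let $W$ be independent of $V$ and uniform on $\{tv:0\le t\le\rho,\ v\text{ bad}\}$. Then $\mathbb E\cosh\langle V,W\rangle\le e^{a/2}/5$, and $W$ is dominated by the ball of radius $\rho e^{-\delta}$. For $j\le a$, (R2) and the moments of uniform vectors in balls give
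$$\frac{\mathbb E\langle V,W\rangle^{2j}}{(2j)!}\ge\frac{(a/2)^j}{j!}\Big(1+\frac{2j}d\Big)^{-2}\prod_{l<j}\Big(1+\frac{2l}d\Big)^{-1}\ge\frac{(a/2)^j}{2\,j!}.$$
A Poisson variable of mean $a/2$ is at most $a$ with probability at least $1/2$. Summing over $j\le a$ thus gives $\mathbb E\cosh\langle V,W\rangle\ge e^{a/2}/4$, a contradiction. □

### D. Density estimation

The proof of Theorem IV.5 gives the Hellinger upper bounds on $\mathcal F$, and the approximation in Appendix B extends them to $\mathcal P$.

For the lower bounds, replace a density estimate by the nearest member $f_{\hat P}$ of the relevant hard family. This increases the squared Hellinger error by a factor of at most four. Within a hard family, $\mathrm{Far}$ vanishes and the truncation in $\mathrm{Loss}$ is inactive. Lemma IV.7 holds with the same proof when the rule $\eta_{\hat P}$ is evaluated on $m$ fresh samples. Lemma III.4 then gives $p\preceq\mathbb E\,h(P,\hat P)+1/m$, with $p$ as in Theorem IV.8 or IV.9. The last term can be absorbed, because a two-point argument shows that the minimax risk is at least $c/m$. □
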